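# Affinity Trees: A Cubic Law for Tree-Based Data Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based data filtering labels a corpus by querying a large language model on a few documents from each cluster of a hierarchy. Its cost depends on the size $K$ of the smallest cut of the hierarchy into nearly pure clusters, and existing guarantees take $K$ as given. In this paper, we determine $K$ for affinity clustering, the hierarchy used in practice. We consider $n$ random high-dimensional embeddings whose quality label flips with probability $q$ across each edge of the minimum spanning tree. An exactly pure cut then needs about $qn$ nodes. We prove that any fixed tolerance for impurity lowers this to $q^3n$, up to powers of $\log(1/q)$. Greedy filtering attains this number of queries, and no hierarchy or algorithm improves on it. The exponent comes from a law for affinity clustering itself: each round divides the number of clusters by a factor tending to $8$, and leaves them balanced. Furthermore, with independent edge weights, the procedure ends after $\frac13\log_2 n+O(1)$ rounds.

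## 1. Introduction

Judging a document with a large language model (LLM) is expensive, and a pretraining corpus has billions of documents. One way to save queries is to cluster the corpus and let a small sample speak for each cluster. The saving then depends on how coarse the clusters can be while remaining uniform in quality.

This idea goes back to hierarchical sampling in active learning (Dasgupta & Hsu, 2008). Later work bounded the cost of learning labels or cuts on a given tree (Cesa-Bianchi et al., 2010; Vitale et al., 2019). Recently, it has been applied to LLM queries (Busa-Fekete et al., 2026; Hou et al., 2026). The TBDFiltering algorithm of Busa-Fekete et al. needs a number of queries roughly proportional to the size $K$ of the smallest nearly pure cut. It runs on the tree built by affinity clustering (Bateni et al., 2017), that is, by the rounds of Borůvka's spanning tree algorithm.

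That analysis does not say how large $K$ is for this tree. The authors observe that their clusters are balanced and note that the minimum cluster size doubles in each round. Doubling alone would allow $n/32$ clusters after their five rounds, too many to sample 100 documents from each. In the worst case, affinity trees can also be poor clusterings (Hajiaghayi & Knittel, 2021).

We therefore ask: *if neighboring documents disagree in quality with probability $q$, how small is a nearly pure cut of the affinity tree, and could another hierarchy do better?* For isotropic high-dimensional embeddings, we show that the answer is $q^3n$ up to logarithmic factors, and that no hierarchy does better.

At a high level, a cluster formed in round $r$ holds about $8^r$ documents, but spans at most about $2^r$ hops. When $2^r$ is somewhat below $1/q$, such a cluster contains many label flips, yet most of them cut off very few documents. A smallest pure cut must also deal with the rare clusters that are split evenly. We show that refining these costs only logarithmic factors.

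The closest earlier results concern the minimum spanning tree of a complete graph with random weights. Its volume grows cubically (Jackson & Read, 2010; Addario-Berry, 2013; Nachmias & Tang, 2022), and its scaling limit has dimension three (Addario-Berry et al., 2017). This suggests the exponent $3$, but it does not describe the clusters that Borůvka's algorithm forms. We count those through Horton–Strahler orders, which Kovchegov & Zaliapin (2012) studied for Kingman's coalescent, where the ratio is numerically about $3.04$. We also borrow the known link between these orders and Newton's method (see Esparza et al., 2014), path-cutting bounds in the style of Aizenman & Newman (1984), and a variant of Addario-Berry's aggregation process. To our knowledge, the factor $8$, the number of rounds and the cut complexity are new.

## 2. Problem Formulation

We are given a set $\mathcal X$ of $n$ documents, identified with their embeddings.

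**Assumption 2.1.** The embeddings are independent and uniform on the unit sphere of $\mathbb R^d$, where $d=d(n)\to\infty$ at any rate.

The *weight* of a pair $x,x'$ is $n$ times the normalized measure of the smallest cap centered at $x$ that contains $x'$. It is uniform on $[0,n]$ and decreases with cosine similarity. All results also hold when these weights are independent. Let $M$ be the minimum spanning tree, and let $\operatorname{dist}$ count hops in $M$.

The level-$0$ clusters are the singletons. In round $r$, every level-$(r-1)$ cluster selects its lightest outgoing edge. Merging along the selected edges gives the level-$r$ clusters, whose number we denote by $N_r$. Selected edges belong to $M$, so each cluster is a subtree of $M$. We write $\mathcal T$ for the full affinity tree, and $\mathcal T_R$ for levels $0,\dots,R$ placed under a common root.

**Assumption 2.2.** The quality label $f(x)\in\{0,1\}$ of the first document is a fair coin. Each edge of $M$ is *flipped* independently with probability $q$, and the labels of its endpoints differ exactly when it is flipped.

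This is the broadcast model on $M$ (Evans et al., 2000). Fix $\alpha,\beta\in(0,1/2)$. A node $v$ is *pure* if its average label $\bar f(v)$ is at most $\alpha$ or at least $1-\beta$. A *cut* is a set of nodes that partitions $\mathcal X$. We let $K$ be the smallest size of a cut of $\mathcal T$ into pure nodes.

The tolerance matters. A cut with $k$ nodes has exactly $k-1$ edges of $M$ between different nodes. If its nodes are exactly pure, these include all flipped edges, so its expected size is at least $1+q(n-1)$.

TBDFiltering starts at the root and estimates $\bar f(v)$ from $N_{\max}$ uniform samples. It discards $v$ if the estimate is at most $\alpha$, keeps $v$ if it is at least $1-\beta$, and otherwise evaluates all children of $v$. A document is *mislabeled* if it is kept with $f=0$ or discarded with $f=1$.

Throughout, $c,C>0$ denote absolute constants that may change between lines. We let $n\to\infty$ first, so "$n$ large" may depend on all other parameters.

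## 3. Theoretical Analysis of Affinity Clustering

### 3.1. Rounds and orders

The *$t$-clusters* are the components of the graph of edges lighter than $t$. As $t$ grows, they merge in pairs along the edges of $M$. Give a singleton *order* $0$, and give the union of clusters of orders $i$ and $j$ the order $\max(i,j)+\mathbf 1\{i=j\}$. The *sides* of an edge of weight $t$ are the $t$-clusters of its endpoints. The *rank* of an edge of $M$ is the smaller of the orders of its sides.

Fix $r$. A $t$-cluster is *small* if its order is below $r$. Let $F_r$ be the set of edges of $M$ with a small side. A *seed* is a minimal $t$-cluster of order $r$. For $r\ge1$, it is formed by a *seed edge*, whose sides both have order $r-1$. The next lemma is elementary and may be folklore.

**Lemma 3.1.** *The number of rounds is the order of $\mathcal X$. For $r$ up to this number, the level-$r$ clusters are the components of $F_r$. Each consists of one seed, to which small clusters are attached by edges of increasing weight.*

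*Proof.* Insert the edges of $M$ in increasing order. Each insertion preserves three properties:

- A small cluster is connected in $F_r$.
- In any other cluster, each component of $F_r$ contains exactly one seed.
- A cluster has order $r$ exactly when it contains one seed.

Hence the components of $F_r$ grow as stated. Assume inductively that they are the level-$r$ clusters, and that there are at least two. Take one, $v$, with seed $S$. Let $e$ be the first edge that merges the $t$-cluster of $S$ with a cluster that is not small. It has rank $r$ and leaves $v$.

Suppose a lighter edge of $M$ left $v$. Neither of its sides would be small. Its endpoint in $v$ would then already be joined in $F_r$ to a seed, necessarily $S$, contradicting the choice of $e$. Thus $v$ selects $e$. Conversely, every edge of rank $r$ has a side with exactly one seed, and so arises in this way. Round $r+1$ therefore adds exactly the edges of rank $r$. ∎

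We also use that *a subtree of a small tree is small*, each order being computed from the tree's own edges. Indeed, a tree has order above $k$ exactly when it has an edge of rank at least $k$. The sides of an edge in a subtree are subtrees of its original sides, so the claim follows by induction on $k$.

### 3.2. The high-dimensional limit

In the Poisson-weighted infinite tree (PWIT), the weights of the edges from each vertex to its children form an independent rate-one Poisson process on $(0,\infty)$. Let $o$ be the root and $H_t$ its $t$-cluster. Infinite clusters have order $\infty$. Let $F_r$ be the set of edges with a small side, and let $\mathcal C_r$ be the component of $o$ in $F_r$.

We use the mass transport identity of the PWIT (Aldous & Steele, 2004), combined with Mecke's formula. For a nonnegative, isomorphism-invariant function $\Phi$ of a directed edge and a vertex,
$$\mathbb E\sum_e\Phi(e,o)=\int_0^\infty\mathbb E\sum_x\Phi(e_t,x)\,dt,\tag{1}$$
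where $e_t$ is an edge of weight $t$ joining the roots of two independent PWITs.

The cluster $H_t$ has $s$ vertices with probability $(st)^{s-1}e^{-st}/s!$. Given this, it is a uniform labeled tree with uniformly ordered edges. Let $p_r(s)$ be the probability that such a tree is small. For $0<z\le1/e$, put
$$U_r(z)=\sum_{s\ge1}p_r(s)\frac{s^{s-2}z^s}{s!},\qquad y_r=zU_r',\qquad a_r=1-y_r .$$
Without the factors $p_r(s)$, we obtain the classical series $U$ and $y$, which satisfy $ye^{-y}=z$ and $U=y-y^2/2$. Write $\varepsilon=1-y$ and $V_r=U-U_r\ge0$.

Deleting the heaviest edge of a small tree leaves two small rooted trees, not both of order $r-1$. Hence $y_r-U_r=\frac12\big(y_r^2-(y_r-y_{r-1})^2\big)$, which rearranges to
$$a_r=\frac12\Big(a_{r-1}+\frac{\varepsilon^2}{a_{r-1}}\Big)+\frac{V_r}{a_{r-1}},\qquad a_0=1.\tag{2}$$
In particular, $a_r\ge2^{-r}$.

When a time $t$ is given, we evaluate these functions at $z=te^{-t}$. Then $\mathbb P(H_t\text{ small})=y_r/t$. Moreover $y_r\le y\le\min(t,1/t)$, since $t-1/t\ge2\log t$ for $t\ge1$.

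**Lemma 3.2.** *Let $h\ge2$ and $r\ge1$. Suppose that $\lambda=1-1/h$, or that $h=2^r$ and $\lambda=1+1/(2h)$. Then*
$$\mathbb E\sum_{x\in\mathcal C_r}\lambda^{\operatorname{dist}(o,x)}\le Ch^3 .$$

*Proof.* In both cases, $1-\lambda y_r\ge1/(2h)$. Define
$$\sigma(t)=\mathbb E\Big[\sum_{x\in H_t}\lambda^{\operatorname{dist}(o,x)};\ H_t\text{ small}\Big].$$
Cutting the $j$ edges of the path from $o$ to $x$ leaves $j+1$ subtrees, which must all be small. Mecke's formula gives
$$\sigma(t)\le\sum_{j\ge0}(\lambda t)^j(y_r/t)^{j+1}=\frac{y_r}{t(1-\lambda y_r)} .$$
Thus $\sigma\le2h$ everywhere, and $\sigma(t)\le1/(t(t-\lambda))$ for $t\ge1+1/h$. With $t_0=1-1/h$, this yields $\int_{t_0}^\infty\lambda\sigma\le5+\log(3h)$.

Let $Z(t)$ be the expectation in the lemma, restricted to paths of at most $J$ edges, all lighter than $t$. It is finite, and $Z(t_0)\le\sum_j(\lambda t_0)^j\le2h$.

Classify each path by its heaviest edge, which has a small side. Whether an edge belongs to $F_r$ depends only on lighter edges, so the two sides contribute independently in (1). Therefore
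$$Z(t)\le Z(t_0)+\int_{t_0}^t2\lambda\sigma(u)Z(u)\,du .$$
By Grönwall's inequality, $Z(t)\le2h\cdot e^{10}(3h)^2$. Letting $t,J\to\infty$ concludes the proof. ∎

**Lemma 3.3.** *Fix $r\ge 1$. The level-$r$ cluster of a given document can be coupled with $\mathcal C_r$ so that they coincide with probability tending to one. The coupling preserves the orders, truncated at $r$, of the sides of their edges.*

*Proof.* Fix $T$. By Appendix A, any neighborhood of bounded radius in the graph of edges lighter than $T$ can be coupled with its counterpart in the PWIT.

Almost surely, an infinite $H_t$ contains a finite cluster of order at least $r$. Indeed, its generation sizes tend to infinity. Each vertex of a given generation, independently and with a fixed positive probability, has a child edge of weight in $(t/2,t)$ leading to a finite $(t/2)$-cluster of that order.

By (1), the truncated order of every side is therefore decided by a finite neighborhood. An edge with a side contained in a cycle-free neighborhood belongs to $M$. Since $\mathcal C_r$ is finite by Lemma 3.2, a large radius couples the components formed by the edges of $F_r$ lighter than $T$.

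The number of remaining edges of $M$ is less than the number of $T$-clusters. This is at most $\sum_x1/(1+\deg_T x)$, where $\deg_T$ counts edges lighter than $T$, and its expectation is at most $n/T$. The probability that our document lies in a component of size at most $S$ meeting such an edge is thus at most $2S/T$. Take $S$ large, and then $T$ large. ∎

In particular, $\mathcal C_r$ has the structure described in Lemma 3.1. Let $m_r(t)=(y_r-y_{r-1})/t$ be the probability that $H_t$ has order $r-1$. Applying (1) to the seed edge gives, for every property $B$ of clusters,
$$\mathbb E\frac{\mathbf 1_B(\mathcal C_r)}{|\mathcal C_r|}=\frac12\int_0^\infty\mathbb P(e_t\text{ is a seed edge and its cluster has }B)\,dt.\tag{3}$$
Consequently, $\mathbb EN_r/n\to\nu_r:=\frac12\int_0^\infty m_r^2$. For example, $\nu_1=1/4$.

### 3.3. How many clusters does a round leave?

**Proposition 3.4.** *The sequence $b_r=2^r\big(1-y_r(1/e)\big)$ increases to a finite limit $b$, and*
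$$\lim_{r\to\infty}8^r\nu_r=\pi^2b^3/6 .$$
*Moreover, for all $r\ge1$ and $t>0$,*
$$m_r(t)\le C2^{-r}\exp(-c2^r|t-1|).\tag{4}$$

*Proof.* Regard all series as functions of $\varepsilon\in[0,1)$. Put $w_r=y-y_r=a_r-\varepsilon$, which decreases in $\varepsilon$. Then (2) reads
$$w_r(\varepsilon+w_{r-1})=\tfrac12w_{r-1}^2+V_r .\tag{5}$$
A tree of order at least $r$ has at least $2^r$ vertices. Hence $V_r\le2^{-r}w_r$ and $w_r\le(ez)^{2^r}$. At $\varepsilon=0$, we obtain
$$0\le b_r-b_{r-1}=\frac{2^{2r-1}V_r(0)}{b_{r-1}}\le\frac{b_r}{2b_{r-1}}\le1,\tag{6}$$
where the last step uses $a_r\le a_{r-1}$. Thus $1\le b_r\le r+1$.

For $\varepsilon>0$, choose $j$ with $2^{-j}\le\varepsilon<2^{1-j}$. If $r>j$, then $V_r\le\varepsilon w_r/2$, and (5) gives
$$1+\varepsilon/w_r\ge(1+\varepsilon/w_{r-1})^2 .$$
Starting from $\varepsilon/w_j\ge1/b_j$, we get $\log(1+\varepsilon/w_r)\ge\varepsilon2^r/(4b_r)$ for $r\ge j$. For $r<j$, the same bound follows from $w_r\le b_r2^{-r}$ and $\varepsilon2^r\le1$. Since $x/(e^x-1)\le e^{-x/2}$,
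$$w_r(\varepsilon)\le4b_r2^{-r}\exp\big(-\varepsilon2^r/(8b_r)\big).\tag{7}$$

Now $dV_r/d\varepsilon=-w_r\varepsilon/(1-\varepsilon)$, so
$$V_r(0)\le w_r(1/2)+2\int_0^{1/2}\varepsilon w_r\,d\varepsilon\le C(b_r2^{-r})^3 .$$
The increments in (6) are therefore at most $C(r+1)^32^{-r}$. This proves that $b<\infty$ and $V_r\le C8^{-r}$.

To get (4), use $m_r\le w_{r-1}/t$. On $[1/2,2]$, apply (7) with $\varepsilon\ge|t-1|/2$. Outside this interval, apply $w_{r-1}\le(te^{1-t})^{2^{r-1}}$.

Next, let $2^r\varepsilon\to x>0$, and put $A_k=2^ra_k(\varepsilon)$. Fix a large $j$. Since $a_k(0)\le a_k(\varepsilon)\le a_k(0)+\varepsilon$, every limit point of $A_{r-j}$ lies in $[2^jb,\,2^jb+x]$. In the next $j$ steps of (2), the rescaled error $4^rV_k/A_{k-1}$ tends to zero. What remains is Newton's map $A\mapsto(A+x^2/A)/2$, which sends $x\coth\theta$ to $x\coth2\theta$. Letting $j\to\infty$ shows that $A_r\to x\coth(x/b)$.

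For $t=1+u2^{-r}$, we have $2^r\varepsilon\to|u|$. Hence, for $u\neq0$,
$$2^rm_r(t)\to u\coth\frac u{2b}-u\coth\frac ub=\frac u{\sinh(u/b)} .$$
By (4) and dominated convergence, $8^r\nu_r\to\frac12\int_{\mathbb R}u^2\sinh^{-2}(u/b)\,du=\pi^2b^3/6$. ∎

### 3.4. Why are the clusters balanced?

**Proposition 3.5.** *For all $r\ge1$, $\delta>0$ and $L\ge2$, we have $\mathbb E|\mathcal C_r|\le C8^r$ and $\mathbb P(|\mathcal C_r|\le\delta8^r)\le C\delta$. Furthermore,*
$$\mathbb P\big(\mathcal C_r\text{ has diameter above }L2^r\text{ or more than }L\text{ children}\big)\le C8^re^{-cL^{1/13}}.$$

*Proof.* Put $h=2^r$. Lemma 3.2 bounds the mean size. By Markov's inequality, it also bounds the probability of the diameter event by $Ch^3e^{-L/6}$. The lower tail follows from $\mathbb E|\mathcal C_r|^{-1}=\nu_r\le C8^{-r}$.

It remains to count children. By Lemma 3.1, their number is two plus the number of attached small clusters of order $r-1$. We bound an exponential moment of this count.

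Cutting a marked edge of a small rooted tree shows that, coefficient by coefficient,
$$zy_r'\le y_r+y_r\cdot zy_r' .\tag{8}$$
The same holds for every partial sum $P$ of $y_r$. Along $ze^x$, we therefore have $dP/dx\le P/(1-P)$ as long as $P<1$. For $0\le x\le1/(4h^2)$, this gives $(1-P)^2\ge a_r^2-2x\ge a_r^2/2$, and then $d\log P/dx\le2/a_r$. Consequently,
$$\mathbb E\big[e^{\psi|H_u|}-1;\ H_u\text{ small}\big]\le4\psi\chi(u)\qquad\text{for }0\le\psi\le\frac1{4h^2},\tag{9}$$
where $\chi(u)=y_r/(ua_r)\le\min(h,1/|u-1|)$.

Consider a vertex that joins the seed's component at time $s$. Its edges of weight $u>s$ arrive at rate one and lead to independent copies of $H_u$. The small ones are attached, and their vertices behave independently in the same way from time $u$ on.

Let $X_k(s)$ count the attached clusters of order $r-1$ in the first $k$ generations of this process. Put $\psi_k(s)=\log\mathbb Ee^{\theta X_k(s)}$, where $0<\theta\le1$. The exponential formula for Poisson processes and (9) give
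$$\psi_{k+1}(s)\le\int_s^\infty\big(2\theta m_r+12\chi\psi_k\big)\,du,$$
provided that $\psi_k\le1/(4h^2)$ on $[s,\infty)$. The corresponding equality is solved by
$$\psi(s)=2\theta\int_s^\infty m_r(u)\exp\Big(12\int_s^u\chi\Big)du .$$

Let $\Lambda=L^{1/13}$ and $s\ge1-\Lambda/h$. Then $\int_s^u\chi\le2+\log\Lambda+\log(1+h|u-1|)$, so (4) gives $\psi(s)\le C\theta\Lambda^{12}h^{-2}$. Choose $\theta=c\Lambda^{-12}$ so that this is at most $1/(4h^2)$. By induction from $\psi_0=0$, we have $\psi_k\le\psi$ on this range for all $k$.

Now apply (3), with $B$ the property of having more than $L$ children. Times $t<1-\Lambda/h$ contribute at most $Ce^{-c\Lambda}$, by (4). At later times, Markov's inequality and (9) bound the integrand by
$$e^{-\theta(L-2)}\,\mathbb E\big[e^{\psi(t)|H_t|};\ H_t\text{ small}\big]^2\le4e^{-\theta(L-2)}(y/t)^2 .$$
Since $(y/t)^2$ is integrable, $\mathbb E[\mathbf 1_B/|\mathcal C_r|]\le Ce^{-c\Lambda}$. Finally, Cauchy–Schwarz gives $\mathbb P(B)^2\le\mathbb E[\mathbf 1_B/|\mathcal C_r|]\cdot\mathbb E|\mathcal C_r|$. ∎

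## 4. Filtering Results

### 4.1. Where does the cubic saving come from?

Let $L=\lceil\log^{14}(1/q)\rceil$, and let $R$ be the largest integer with $qL^32^R\le1$. We have not optimized the powers of the logarithm.

**Proposition 4.1.** *Fix $\alpha,\beta\in(0,1/2)$. For all sufficiently small $q$ and all large $n$,*
$$\mathbb EK\le q^3n\log^C(1/q).$$
*Run on $\mathcal T_R$ with $N_{\max}=L$, TBDFiltering makes at most $q^3n\log^C(1/q)$ queries in expectation. It mislabels an expected fraction of at most $\max(\alpha,\beta)+2/\log(1/q)$ of the documents.*

*Proof.* Let $\eta=\min(\alpha,\beta)/2$, and take $q$ small enough that $1/\log(1/q)\le\eta$. Call a node at level $j\in[1,R]$ *regular* if it has diameter at most $L2^j$ and at most $L$ children.

In each regular node $v$, fix a document $x_v$ without looking at the labels. For an edge $e$ inside $v$, let $\phi_v(e)$ be the fraction of $v$ that $e$ separates from $x_v$. The sum $\sum_e\phi_v(e)$ is the average distance to $x_v$, so it is at most $L2^j$. Call $e$ *central* for $v$ if $\phi_v(e)\ge1/L$. There are at most $L^22^j$ central edges.

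Let $S_v$ be the sum of $\phi_v$ over the flipped edges that are not central. Given the embeddings,
$$\mathbb Ee^{LS_v}\le\exp\Big(2qL\sum_e\phi_v(e)\Big)\le e,$$
so $\mathbb P(S_v>\eta)\le e^{1-\eta L}$. If $S_v\le\eta$ and no central edge is flipped, then $\bar f(v)$ is within $\eta$ of $f(x_v)$.

Draw the algorithm's samples for all nodes in advance. Call a node *exceptional* if one of the following holds:

- It lies at a level in $[1,R]$ and is not regular.
- It is regular and $S_v>\eta$.
- Its estimate errs by more than $1/\log(1/q)$.

We combine Lemma 3.3, Proposition 3.5, the bound on $S_v$ and Hoeffding's inequality. Since $8^R\le q^{-3}$, exceptional nodes cover at most $q^4n$ documents in expectation, for small $q$ and large $n$.

Now consider the following exploration. Visit all nodes at level $R$, and proceed level by level. At each visited regular node, inspect the central edges. If one of them is flipped, *expand* the node, that is, visit its children.

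Let $B_j$ be the number of distinct flipped edges found at levels $j$ and above. Nodes at the same level are disjoint, so at most $B_j$ nodes are expanded at level $j$. Their children have at most $B_jL^32^{j-1}$ central edges in total. Edges not yet inspected are still flipped independently with probability $q$. Hence
$$\mathbb EB_{j-1}\le(1+qL^32^{j-1})\,\mathbb EB_j,\qquad\mathbb EB_R\le qL^22^R\,\mathbb EN_R\le\mathbb EN_R .$$
Since $\sum_{j\le R}qL^32^{j-1}\le1$, we get $\mathbb EB_j\le e\,\mathbb EN_R$ for every $j\ge1$. By Proposition 3.4 and $8^{-R}\le8q^3L^9$, the expected number of visited nodes is at most
$$(1+eLR)\,\mathbb EN_R\le Cq^3L^{11}n .$$

The visited nodes that are not expanded form a cut. Each of them is pure or exceptional. Replacing the exceptional ones by their singletons proves the bound on $\mathbb EK$.

TBDFiltering stops at each such node that is not exceptional, because its estimate is within $2\eta$ of $0$ or $1$. It therefore evaluates only the root, visited nodes and descendants of exceptional nodes. The last group is at most twice as large as the set of documents it covers. Multiplying by $L$ gives the query bound.

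Finally, when the algorithm stops at a node that is not exceptional, it mislabels at most a fraction $\max(\alpha,\beta)+1/\log(1/q)$ of that node. Exceptional nodes add at most $q^4$ to the expected fraction. ∎

### 4.2. Can another method do better?

**Proposition 4.2.** *Fix $q\in(0,1/4]$ and $\gamma\in(0,1/2)$, and let $n$ be large.*

*(a) If $\max(\alpha,\beta)\le1/2-\gamma$, then in every hierarchy built without the labels, the smallest pure cut has expected size at least $c\gamma^2q^3n$.*

*(b) Every algorithm that mislabels an expected fraction of at most $1/2-\gamma$ makes at least $c\gamma^3q^3n$ queries in expectation.*

*Proof.* Generate the labels as follows. Delete each edge of $M$ with probability $2q$, and give each resulting *piece* an independent fair label. This has the law in Assumption 2.2.

Let $P(x)$ be the piece of $x$, and let $P_r(x)$ be its part inside the level-$r$ cluster of $x$. They differ only if $P_r(x)$ meets one of the $N_r-1$ edges of $M\setminus F_r$. For every $S$, we therefore have
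$$\mathbb E\min(|P(x)|,S)\le\mathbb E\min(|P_r(x)|,S)+2S^2\,\mathbb EN_r/n .$$
Apply Lemma 3.3 and Lemma 3.2 with $\lambda=1-2q$, and then take $r$ large. This gives an absolute constant $A$ such that $\mathbb E\min(|P(x)|,S)\le Aq^{-3}$ for each fixed $S$ and all large $n$.

Take $S=\lceil2A/(\gamma q^3)\rceil$. Pieces larger than $S$ hold an expected fraction of at most $\gamma/2$ of the documents. The other pieces satisfy $\mathbb E\sum_P|P|^2\le Aq^{-3}n$.

For a labeling $g$, let $\operatorname{adv}(g)$ be its fraction of correct labels minus $1/2$. Then
$$\operatorname{adv}(g)=\frac1{2n}\sum_P\xi_P\sum_{x\in P}(2g(x)-1),$$
where the $\xi_P$ are independent random signs. Let $\mathcal G$ be a family of at most $e^m$ labelings chosen without the labels. The sub-Gaussian maximal inequality, applied to the pieces of size at most $S$, and Jensen's inequality give
$$\mathbb E\max_{g\in\mathcal G}\operatorname{adv}(g)\le\frac\gamma4+\sqrt{\frac{Am}{q^3n}} .\tag{10}$$

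For (a), we may assume that every internal node has at least two children. A labeled cut with at most $k$ nodes is then described by at most $2k$ decisions among keep, discard and split. So there are at most $3^{2k}$ of them. They include the two constant labelings, so the maximum in (10) is nonnegative. It is at least $\gamma$ whenever a pure cut of size at most $k$ exists. For $k=\lfloor c\gamma^2q^3n\rfloor$, inequality (10) shows that this has probability at most $1/2$.

For (b), let $Q$ be the expected number of queries. Stop the algorithm after $m=\lceil4Q/\gamma\rceil$ queries, which lowers its expected advantage by at most $\gamma/4$. Given the embeddings and its internal randomness, it now has at most $2^m$ possible outputs. By (10), $m\ge\gamma^2q^3n/(4A)$. ∎

## 5. Conclusion and Future Work

In this work, we determined the cut complexity of affinity trees in a model of high-dimensional embeddings. Allowing slightly impure clusters reduces it from at least $qn$ to $q^3n$, up to logarithmic factors. After about $\log_2(1/q)$ rounds, affinity clustering followed by greedy filtering is optimal among all algorithms up to such factors. The analysis also proves, in this model, the balance that had been observed empirically.

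Several questions remain. We do not know whether the logarithmic factors are necessary, and our bounds take $n\to\infty$ before $q\to0$. Real embeddings are anisotropic and may have low intrinsic dimension, so their exponent may differ. The ratios $N_r/N_{r+1}$ require no LLM queries and offer a direct first test of the model.

## Impact Statement

This work is theoretical. Its guarantees concern averages over a corpus, and they allow small groups of documents to be mislabeled entirely.

## A. Coupling with the PWIT

For independent weights, the coupling is standard (Aldous & Steele, 2004). On the sphere, we follow the branching random walk method of Penrose (1996).

Give each point the cap of measure $T/n$ around it. Let $\varphi<\pi/2$ be its angular radius and $\tau=\cos\varphi$. We have $d\tau^2\to\infty$, because $T/n\to0$ and $\sqrt d\,\langle x,x'\rangle$ is asymptotically standard normal.

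Let each particle produce a Poisson$(T)$ number of children, uniformly in its cap. The resulting weighted tree is exactly the PWIT restricted to weights below $T$. In a breadth-first exploration of $\mathcal X$, the undiscovered points are independent and uniform outside the caps already processed. By Poisson approximation, the two processes agree to any fixed depth with probability $1-o(1)$, unless some particle lies in the cap of a non-adjacent one.

By a union bound over pairs of particles, it suffices to consider a walk $x_0,\dots,x_k$ with a fixed $k\ge2$ and steps uniform in caps. We must show that $x_k$ lies in the cap of $x_0$ with probability $o(1)$.

The angle between $x_0$ and $x_{k-1}$ is below $\varphi/2$ with probability at most
$$\frac{\int_0^{\varphi/2}\sin^{d-2}u\,du}{\int_0^\varphi\sin^{d-2}u\,du}\le2^{-d/2}.$$
Otherwise, the intersection of their caps lies in a cap $\{x:\langle x,x^*\rangle\ge\tau/\kappa\}$, where $x^*$ is their midpoint and $\kappa=\cos(\varphi/4)$. Rescale by $\kappa$ in the density, which is proportional to $(1-u^2)^{(d-3)/2}$. The measure of this cap, divided by $T/n$, is then at most
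$$\frac1\kappa\Big(1-\frac{\tau^2\tan^2(\varphi/4)}{\sin^2\varphi}\Big)^{(d-3)/2}\le2e^{-(d-3)\tau^2/32}\to0 .\qquad∎$$

## B. Further Results

The factor $8$ also determines the full depth of the tree. We use two published facts:

- For any $\omega_n\to\infty$, the graph $G(n,1/n)$ has a tree component with at least $n^{2/3}/\omega_n$ vertices with probability tending to one (Erdős & Rényi, 1960).
- In the random graph process, the expected number of times a component with at least two independent cycles is created from components without this property is bounded (Janson, 1993).

**Proposition B.1.** *On the complete graph with independent, identically distributed continuous weights, the number of Borůvka rounds minus $\frac13\log_2n$ is bounded in probability.*

*Proof.* By Lemma 3.1, we must estimate the order of $\mathcal X$. Take the weights uniform on $[0,1]$. Let $\mu_s=s(n-s)+\binom s2-s+1$ be the number of other pairs meeting a given tree on $s$ vertices.

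For the lower bound, the expected number of small tree components of size $s$ at time $1/n$ is
$$\binom ns s^{s-2}n^{1-s}(1-1/n)^{\mu_s}p_r(s)\le e^2n\,p_r(s)\frac{s^{s-2}e^{-s}}{s!}.$$
Applying (8) to partial sums gives $zy_r'\le2^r$ at $z=1/e$. The sum over $s\ge n^{2/3}/\omega_n$ is therefore at most $e^2\omega_n^22^rn^{-1/3}$. This tends to zero if $2^r\le n^{1/3}/\omega_n^3$. By the first fact, the order of $\mathcal X$ is then at least $r$ with probability tending to one.

For the upper bound, let $r=\lceil\frac13\log_2n\rceil$. Let $g(s)$ be the probability that a uniform tree on $s$ vertices with uniformly ordered edges is a seed. Expanding $\frac12\int m_r^2$ term by term gives $\nu_r=\sum_sg(s)/s^2$. The expected number of seeds of size $s$ that are formed as tree components is
$$\binom ns(s-1)s^{s-2}g(s)\int_0^1p^{s-2}(1-p)^{\mu_s}dp\le\frac{g(s)}{s^2}\cdot\frac{n(n-s/2)^{s-1}}{(n-(s+3)/2)^{s-1}}\le Cn\frac{g(s)}{s^2}.$$
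Here we evaluated the beta integral and applied the AM–GM inequality to $(n-1)\cdots(n-s+1)$. Summing over $s$ gives $Cn\nu_r=O(1)$.

Let $Y$ count these seeds together with the creations in the second fact, so that $\mathbb EY=O(1)$. Consider a component within which none of these events has occurred. If it is a tree, it is small. Otherwise, it arose from a small tree by closing one cycle and absorbing small trees, so its order is at most $r$.

Every cluster of order $r+1$ thus contains one of the $Y$ events. A cluster of order $r+1+j$ contains $2^j$ disjoint clusters of order $r+1$. By Markov's inequality, the order of $\mathcal X$ is at least $r+1+j$ with probability at most $\mathbb P(Y\ge2^j)\le C2^{-j}$. ∎
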